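# A Short Proof that Relativistic $f$-Divergences Are Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Jolicoeur-Martineau's theorem that the critic objectives of four relativistic GANs define statistical divergences. One argument covers all four. If the two distributions agree, the tangent to $f$ at zero shows that no critic has a positive score. If no critic has a positive score, differentiating along the indicator of a set shows that the two distributions give that set the same mass. The proof needs no preliminary lemma, no densities and no optimal critic. We also show that the hypothesis on $f'(0)$, whose necessity was left open in the original paper, cannot be removed.

## 1 Introduction

A generative adversarial network (GAN) trains a generator against a critic that tries to tell real samples from generated ones [1]. In a relativistic GAN, the loss depends on how the score of a sample compares with the scores of other samples [2]. A basic requirement is that the best value available to the critic be zero when the real and generated distributions coincide, and positive otherwise.

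Jolicoeur-Martineau [3, Theorem 3.1] established this for four relativistic objectives built from a concave function $f$. The result is still in use, for example in language-model alignment [4, Proposition A.2]. Its proof consists of three lemmas on concave functions followed by a separate argument for each objective. We know of no other proof of the full statement.

The closest short argument is due to Chen et al. [5, Theorem 5.2]. For a loss of the paired type, they exchange the two samples to prove one implication, and differentiate along the log density ratio to prove the other. First-order conditions of this kind appeared earlier in the analysis of moment matching in GANs by Liu, Bousquet and Chaudhuri [6, Theorem 5] and Zhang et al. [7, Appendix B]. They also appear in the characterization of calibrated convex losses by Bartlett, Jordan and McAuliffe [8].

We claim none of these ideas. Our observation is that the first-order condition, applied to the two-valued critics already used in [3], reduces the hard direction for all four objectives to one linear identity.

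The paper makes two contributions:

1. We prove the full theorem of [3] by a single elementary argument.
2. We show that, for concave $f$ with $f(0)=0$, the existence of a nonzero derivative at $0$ is necessary as well as sufficient.

## 2 Background

### 2.1 Critics

Let $\mathbb P$ and $\mathbb Q$ be probability distributions on a measurable space $\mathcal X$. Throughout, $x\sim\mathbb P$ and $y\sim\mathbb Q$ are independent. A *critic* is a measurable function $C:\mathcal X\to\mathbb R$. When the means exist, we write
$$
\mu_x=\mathbb E\,C(x),\qquad \mu_y=\mathbb E\,C(y),\qquad \mu_m=\tfrac12(\mu_x+\mu_y).
$$
Thus $\mu_m$ is the mean of $C$ under the mixture $\mathbb M=\frac12\mathbb P+\frac12\mathbb Q$.

### 2.2 Relativistic GANs

For a concave $f:\mathbb R\to\mathbb R$, the paired, average, one-way average and centered objectives of [3] give
$$
\begin{aligned}
\mathrm D^{Rp}_f(\mathbb P,\mathbb Q)&=\sup_C\ 2\,\mathbb E f\big(C(x)-C(y)\big),\\
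\mathrm D^{Ra}_f(\mathbb P,\mathbb Q)&=\sup_C\ \Big\{\mathbb E f\big(C(x)-\mu_y\big)+\mathbb E f\big(\mu_x-C(y)\big)\Big\},\\
\mathrm D^{Ralf}_f(\mathbb P,\mathbb Q)&=\sup_C\ 2\,\mathbb E f\big(C(x)-\mu_y\big),\\
\mathrm D^{Rc}_f(\mathbb P,\mathbb Q)&=\sup_C\ \Big\{\mathbb E f\big(C(x)-\mu_m\big)+\mathbb E f\big(\mu_m-C(y)\big)\Big\}.
\end{aligned}
$$
Each supremum runs over all critics for which the expression makes sense. That is, any mean appearing inside $f$ is finite, and the outer expectations exist as extended real numbers. The second condition is automatic when $f$ is bounded above. In particular, the paired objective allows critics that are not integrable.

## 3 Relativistic Divergences

**Definition 3.1.** A function $\mathrm D$ of two probability distributions is a *divergence* if $\mathrm D(\mathbb P,\mathbb Q)\ge0$ for all $\mathbb P,\mathbb Q$, with equality exactly when $\mathbb P=\mathbb Q$.

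### 3.1 Main theorem

**Theorem 3.1.** Suppose that $f:\mathbb R\to\mathbb R$ is concave, that $f(0)=0$, and that $f'(0)$ exists and is nonzero. Then $\mathrm D^{Rp}_f$, $\mathrm D^{Ra}_f$, $\mathrm D^{Ralf}_f$ and $\mathrm D^{Rc}_f$ are divergences.

This contains Theorem 3.1 of [3]. That statement assumes in addition that $\mathbb P$ and $\mathbb Q$ have a common support, and that $f$ has a supremum $M>0$ reached at a positive point or at $+\infty$. We do not use these assumptions. When $M$ is finite, all four divergences are at most $2M$ by their definitions, so they are real-valued.

Appendix A explains the idea, and Appendix B gives the complete proof.

### 3.2 Necessity of the derivative condition

It is remarked in [3] that the assumption on $f'(0)$ might be unnecessary. In fact, the theorem fails for every $f$ that violates it.

**Theorem 3.2.** Suppose that $f:\mathbb R\to\mathbb R$ is concave, that $f(0)=0$, and that $f'(0)$ is zero or does not exist. Then there are distributions $\mathbb P\ne\mathbb Q$, both with support $\{0,1\}$, at which all four suprema are zero.

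For example, $f(z)=\min(2z,z,1)$ satisfies every other hypothesis in [3], yet none of its four suprema is a divergence. This parallels the result of [8] that a convex margin loss is classification-calibrated exactly when it has a negative derivative at zero. Theorem 3.2 is proved in Appendix C and plays no part in the proof of Theorem 3.1.

### 3.3 Comparison with earlier proofs

The proof in the arXiv version of [3] chooses a set $T$ maximizing $\mathbb P(T)-\mathbb Q(T)$ and evaluates each objective at the critic $t\mathbf 1_T$. It then reduces each result to expressions $af(u)+bf(-u)$ with $a>b$. For $Ra$ and $Ralf$, this takes two lemmas on slopes and two cases per objective. A third lemma, proved with l'Hôpital's rule, shows that such expressions are positive for small $u>0$.

We keep the three-step outline of [3] and its two-valued critics. However, the derivative at $t=0$ depends only on the mean of the arguments of $f$, and this mean can be read off the definitions. The extremal set, the four evaluations, the reductions and all three lemmas become unnecessary.

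The argument of [5] concerns only the paired loss. In our notation, it differentiates along $C=\log(d\mathbb P/d\mathbb Q)$ and obtains $f'(0)$ times a symmetrized Kullback–Leibler divergence. This requires mutually absolutely continuous distributions and the fact that Kullback–Leibler is itself a divergence. On a general space, it also requires a justification for differentiating under the integral. Along an indicator, the expectation is a finite sum and its derivative is a multiple of $\mathbb P(A)-\mathbb Q(A)$, so none of these is needed.

The general criterion of [6] concerns expectations of a fixed class of bounded continuous functions of $(x,y)$. It does not directly cover the three objectives in which a mean appears inside $f$.

## 4 Conclusion

The four relativistic objectives define divergences for a common reason: to first order at the zero critic, each is a nonzero multiple of $\mu_x-\mu_y$. The two main hypotheses have separate roles. Concavity makes the supremum vanish when $\mathbb P=\mathbb Q$, and the nonzero derivative makes it positive when $\mathbb P\neq\mathbb Q$. Among concave functions vanishing at zero, the derivative condition is exactly what is needed.

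## Appendices

### A Sketch of the proof

Each objective is a concave function of the critic and vanishes at $C=0$. Its supremum should therefore be zero exactly when $C=0$ is a stationary point. The derivative there in the direction $C$ is a nonzero multiple of $\mu_x-\mu_y$, which vanishes for all indicators exactly when $\mathbb P=\mathbb Q$.

### B Proving the main theorem

*Proof of Theorem 3.1.* Each of the four quantities has the form $\mathrm D=\sup_C F(C)$, where
$$
F(C)=\mathbb E f(U)+\mathbb E f(V)
$$
and $U,V$ depend linearly on $C$:

| | $U$ | $V$ | $\kappa$ |
|---|---|---|---|
| $Rp$ | $C(x)-C(y)$ | $C(x)-C(y)$ | $2$ |
| $Ra$ | $C(x)-\mu_y$ | $\mu_x-C(y)$ | $2$ |
| $Ralf$ | $C(x)-\mu_y$ | $C(x)-\mu_y$ | $2$ |
| $Rc$ | $C(x)-\mu_m$ | $\mu_m-C(y)$ | $1$ |

In every row, if $C$ is integrable under $\mathbb P$ and $\mathbb Q$, then
$$
\mathbb E[U+V]=\kappa\,(\mu_x-\mu_y).\tag{1}
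$$

**#1. $\mathrm D\ge0$.** This holds because $F(0)=0$.

**#2. If $\mathbb P=\mathbb Q$, then $\mathrm D=0$.** A concave function lies below its tangent, so $f(z)\le f'(0)z$ for all $z$. For integrable $C$, identity (1) gives
$$
F(C)\le f'(0)\,\mathbb E[U+V]=0.
$$
Only $Rp$ admits a non-integrable $C$. There, exchanging $x$ and $y$ shows that $V$ has the same law as $-U$, so the same tangent bound gives $F(C)=\mathbb E[f(U)+f(-U)]\le0$. Together with #1, this yields $\mathrm D=0$.

**#3. If $\mathrm D=0$, then $\mathbb P=\mathbb Q$.** Let $A$ be any measurable set, and take $U,V$ for the critic $\mathbf 1_A$. Since $\mathrm D=0=F(0)$, the function
$$
L(t)=F(t\mathbf 1_A)=\mathbb E\big[f(tU)+f(tV)\big],\qquad t\in\mathbb R,
$$
has a maximum at $t=0$. The pair $(U,V)$ takes at most four values, so the expectation is a finite sum and can be differentiated at $0$ term by term. By (1),
$$
0=L'(0)=f'(0)\,\mathbb E[U+V]=\kappa f'(0)\,\big(\mathbb P(A)-\mathbb Q(A)\big).
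$$
Since $\kappa f'(0)\ne0$, we have $\mathbb P(A)=\mathbb Q(A)$ for every $A$. $\qquad\blacksquare$

### C Proving that the derivative condition is necessary

*Proof of Theorem 3.2.* We keep the notation of Appendix B. Since $F(0)=0$, it suffices to find $\mathbb P\ne\mathbb Q$ with support $\{0,1\}$ such that $F(C)\le0$ for every critic, in every row.

If $f'(0)=0$, the tangent bound gives $f\le0$, and any such pair works.

Suppose that $f'(0)$ does not exist. By concavity, the left and right derivatives at $0$ are $s+k$ and $s-k$ for some $s\in\mathbb R$ and $k>0$, and
$$
f(z)\le sz-k|z|\qquad\text{for all }z.\tag{2}
$$
Choose $\varepsilon\in(0,\frac14]$ with $|s|\varepsilon\le k/4$. Let $\mathbb P(\{1\})=\frac12+\varepsilon$ and $\mathbb Q(\{1\})=\frac12$. For a critic $C$, put $d=|C(1)-C(0)|$. Then $|\mu_x-\mu_y|=\varepsilon d$, so (1) gives $|\mathbb E[U+V]|\le2\varepsilon d$.

Each of $\mu_x,\mu_y,\mu_m$ is an average of $C(0)$ and $C(1)$ with both weights at least $\frac14$. Each is therefore at distance at least $d/4$ from both values, and so $|U|,|V|\ge d/4$ in the last three rows. In the first row, $\mathbb E|U|=\mathbb E|V|=d\,\Pr(x\ne y)=d/2$. Thus $\mathbb E|U|+\mathbb E|V|\ge d/2$ in every row, and (2) yields
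$$
F(C)\le s\,\mathbb E[U+V]-k\big(\mathbb E|U|+\mathbb E|V|\big)\le 2|s|\varepsilon d-\frac{kd}{2}\le0.\qquad\blacksquare
$$
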